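# Exact threshold and coherence of oscillations in large star networks of linearly coupled stochastic active rotators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a noiseless hub linked to $N$ identical active rotators that receive independent white noises. The links are linear in the unwrapped phases, and the rotator potential is even with two inflection points per period. For every positive drive $\omega$, coupling strength $\kappa$ and noise intensity $D$, we determine the large-$N$ behavior of the firing rate and the coefficient of variation (CV) of the hub. There is a sharp threshold $\omega_c$, equal to the maximum of a solution of the viscous Burgers equation at time $1/\kappa$. It lies strictly below the threshold of an isolated node. Above $\omega_c$ the infinite star has a globally attracting cycle, and the CV is of order $N^{-1/2}$. At $\omega_c$ the rate is of order $N^{-1/3}$ and the CV tends to $1/\sqrt3$. Below $\omega_c$ the rate is exponentially small, with an explicit exponent, and the CV tends to $1$.

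## I. Introduction

Networks of excitable elements can turn irregular input into regular output [1]. In simulations, the regularity is often greatest at an intermediate noise intensity, coupling strength or network size [2]. Whether a given network becomes a precise clock or falls silent as it grows is hard to decide, because its large-size limit is an infinite-dimensional nonlinear system far from equilibrium.

Kromer, Schimansky-Geier and Neiman [3] studied this question for a star, which models the branched ending of a sensory neuron. For strong coupling they approximated a star of active rotators by one rotator with rescaled drive and noise. When the nodes are perfectly synchronized, this predicts that excitable peripheral nodes produce rare and irregular spikes in a large star. The approximation was later extended to trees [4]. Outside the strong coupling regime, these works rely on simulations.

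Here we solve the large-size problem at all coupling strengths and noise intensities, for rotators joined by linear links. This is the coupling of the cable model in Ref. [3], and the linearization of the sine coupling used there for rotators. We find the exact drive at which oscillations emerge, and the interspike interval statistics above, at and below it. In particular, nodes with an arbitrarily small positive drive form an arbitrarily precise clock, if the star is large and the coupling is below a critical value. The sine coupling itself and Hodgkin–Huxley nodes are not covered.

Noise-induced oscillations of globally coupled rotators go back to Shinomoto and Kuramoto [5]. Rigorous examples were constructed by Scheutzow [6] using Gaussian solutions. The theorems closest to ours are those of Giacomin, Pakdaman, Pellegrin and Poquet [7] and of Luçon and Poquet [8]. They give locally stable cycles, and the phase diffusion along them, when the node dynamics is slow compared with the coupling. We need no such small parameter, and our attraction is global.

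For mean-field gradient systems, metastable transition times and exponential exit laws are treated in Refs. [9]. Critical finite-size fluctuations at a saddle-node are analyzed formally in Ref. [10]. The value $1/\sqrt3$ is known for a single neuron at its bifurcation [11].

Our infinite star is a thermal, disorder-free version of Fisher's mean-field model of depinning [12]. From that field we borrow the use of order preservation [13] and the link between pinning forces and the Burgers equation [14]. Order preservation for McKean–Vlasov equations is developed in Ref. [15]. The main new step is to reduce the star to one rotator with a positive memory kernel. Above the threshold, the phase of the hub is then a weighted average of its own past, up to a small error.

Section II defines the model. Section III states the theorems and treats the three regimes in turn. The supporting estimates are proved in the appendices.

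## II. Models and methods

### A. Active rotator model

The phases $\theta$ of the hub and $\phi_1,\dots,\phi_N$ of the peripheral nodes are real numbers. They obey

$$
\begin{aligned}
d\theta&=\Big[\omega_\theta+G(\theta)+\kappa\sum_n(\phi_n-\theta)\Big]dt,\\
d\phi_n&=\big[\omega+G(\phi_n)+\kappa(\theta-\phi_n)\big]dt+\sqrt{2D}\,dw_n .
\end{aligned}\tag{1}
$$

Here the $w_n$ are independent Brownian motions, $\omega,\kappa,D>0$, $\omega_\theta\in\mathbb R$, and $G=-V'$. We assume throughout:

**(V)** $V$ is smooth, even and $2\pi$-periodic, $V''(0)>0$, $V''$ has exactly two zeros per period, and $\max V'=1$.

Both potentials of Ref. [3], including $V=-\cos$, satisfy (V). An isolated peripheral node is excitable for $\omega<1$. Equations (1) are invariant under adding $2\pi$ to all phases. They are also cooperative: two solutions with the same noise that start coordinatewise ordered remain so.

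The *infinite star* is the McKean–Vlasov equation

$$
dX=\big[\omega+G(X)+\kappa(\mathsf EX-X)\big]dt+\sqrt{2D}\,dw. \tag{2}
$$

For a state $z=(\theta,\phi)$, let $\mu$, $\bar\phi$ and $S$ be the empirical measure, mean and standard deviation of the $\phi_n$, and put $\eta=\theta-\bar\phi$. We write $\mu(f)=\int f\,d\mu$, and $\|\mu-\nu\|$ for the Wasserstein-1 distance. Constants $C,c>0$ do not depend on $N$, and $N$ is always large.

Variation of constants gives

$$
\begin{aligned}
(\phi_n-\bar\phi)(t)&=e^{-\kappa t}(\phi_n-\bar\phi)(0)+O(1)+Z_n(t),\\
\eta(t)&=e^{-\kappa(N+1)t}\eta(0)+O(1/N)+Z_0(t).
\end{aligned}\tag{3}
$$

The $Z_n$ are independent Ornstein–Uhlenbeck processes of variance at most $D/\kappa$, minus their empirical mean. The process $Z_0$ is an Ornstein–Uhlenbeck process of variance $O(N^{-2})$.

We call a state *regular* if $S+N^{1/4}|\eta|\le R$, where $R$ is a large constant. Gaussian concentration in Eq. (3) shows the following for any given $A$, once $R$ is large enough. Except with probability $e^{-AN}$, a star started in a regular state is regular at all times in $[1,e^{AN}]$, and regular with constant $2R$ on $[0,1]$.

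### B. Spike train statistics

By Eq. (3), the process taken modulo a common shift by $2\pi$ has an ergodic stationary regime. We fix any one. The $j$th spike time $t_j$ is the first time at which $\theta=2\pi j$, and the interspike intervals (ISIs) are $\Delta t_j=t_{j+1}-t_j$.

Lemma 5 below shows that the mean velocity of $\theta$ is positive for large $N$. The spikes therefore form a stationary point process. Writing $\langle\cdot\rangle$ for the average along the spike train (the Palm expectation), we set

$$
r=\langle\Delta t\rangle^{-1},\qquad C_V=r\sqrt{\langle\Delta t^2\rangle-\langle\Delta t\rangle^2}. \tag{4}
$$

Under this average the ISIs are identically distributed, and the star restarts from its state at a spike by the strong Markov property. For shift-invariant $g\ge0$,

$$
r\,\langle g\rangle=\mathsf E\sum_{0\le t_j<1}g(z(t_j)). \tag{5}
$$

### C. A single node with a clamped hub

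If the hub is held at $a$, a peripheral node has the stationary law

$$
\pi_a(dy)=\exp\Big\{\frac{U(a)-V(y)+\omega y-\kappa(y-a)^2/2}{D}\Big\}dy, \tag{6}
$$

where $U(a)$ is fixed by normalization. Let $M(a)$ be its mean. The node pulls on the hub with the mean force $F(a)=\kappa[M(a)-a]=-U'(a)$.

Let $u$ solve the viscous Burgers equation

$$
\partial_tu+u\,\partial_yu=\tfrac D2\,\partial_y^2u,\qquad u(y,0)=V'(y). \tag{7}
$$

Completing the square in Eq. (6) and using the Cole–Hopf formula expresses $F$ through $u$. This leads us to define the threshold $\omega_c$:

$$
F(a)=\omega-u\Big(a+\frac\omega\kappa,\frac1\kappa\Big),\qquad \omega_c(\kappa,D):=\max_y u\Big(y,\frac1\kappa\Big). \tag{8}
$$

The function $u(\cdot,t)$ is odd and periodic, and positive on $(0,\pi)$ by the maximum principle. Its derivative solves a linear parabolic equation. For such equations the number of zeros cannot increase, and it drops at every multiple zero [16]. Hence $\partial_yu$ has exactly two zeros per period, both simple.

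With $y=a+\omega/\kappa$ we have $M(a)=y-u(y,1/\kappa)/\kappa$. This increases with $y$, because $M'=\kappa\operatorname{Var}(\pi_a)/D$, and so it maps $y\in(0,\pi)$ onto $(0,\pi)$. Since $a=M(a)$ at a zero of $F$, there are three cases.

- If $\omega>\omega_c$, then $F>0$.
- If $\omega=\omega_c$, then $F\ge0$ has one zero $a_*\in(0,\pi)$ per period, and $F''(a_*)>0$.
- If $0<\omega<\omega_c$, then $F$ has two simple zeros $0<a_s<a_u<\pi$ per period, and is negative between them.

Let $\pi_*$ be the law $\pi_{a_*}$ at $\omega=\omega_c$. Define $\chi$ by $\pi_*(\chi)=0$ and $D\pi_*(y)\chi'(y)=\kappa\int_y^\infty(y'-a_*)\,\pi_*(dy')$. We will use the constants

$$
\beta=\tfrac12F''(a_*),\qquad \gamma=\pi_*(\chi'^2),\qquad B=\frac{U(a_u)-U(a_s)}D . \tag{9}
$$

The first two refer to $\omega=\omega_c$, and the third to $\omega<\omega_c$.

## III. Results

### A. Threshold and interspike interval statistics

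**Theorem 1 (emergence).** *Assume (V), and let $\omega,\kappa,D>0$.*

*(a) The threshold $\omega_c$ is continuous and strictly increasing in $\kappa$. It satisfies $0<\omega_c\le\pi\kappa$ and tends to $1$ as $\kappa\to\infty$.*

*(b) The infinite star (2) has a stationary law if and only if $\omega\le\omega_c$.*

*(c) If $\omega>\omega_c$, it has a solution with strictly increasing mean whose law is shifted by $2\pi$ after a period $T>0$. Every solution with finite first moment converges exponentially fast in $\|\cdot\|$ to a time translate of this one.*

**Theorem 2 (coherence).** *Assume (V), fix $\kappa,D>0$ and $\omega_\theta$, and let $N\to\infty$ in the star (1).*

*(a) If $\omega>\omega_c$ is fixed, then $\langle\Delta t\rangle=T+O(N^{-1/2})$ and $cN^{-1/2}\le C_V\le CN^{-1/2}$.*

*(b) Let $\omega=\omega_c+hN^{-2/3}$ with $h\in\mathbb R$ fixed. Then $N^{-1/3}\Delta t$ converges, in law and in its first two moments, to the passage time from $-\infty$ to $+\infty$ of*

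$$
\gamma\,dX=(h+\beta X^2)\,ds+\sqrt{2D\gamma}\,dw. \tag{10}
$$

*For $h=0$ this gives*

$$
\langle\Delta t\rangle\sim\Gamma(\tfrac13)^2\,\gamma\,\Big(\frac N{3D\beta^2}\Big)^{1/3},\qquad C_V\to\frac1{\sqrt3}.
$$

*(c) If $0<\omega<\omega_c$ is fixed, then $N^{-1}\log\langle\Delta t\rangle\to B$. The ratio $\Delta t/\langle\Delta t\rangle$ converges in law to a unit exponential variable, and $C_V\to1$.*

Thus each excitable drive $0<\omega<1$ has a unique critical coupling $\kappa_c$, defined by $\omega_c(\kappa_c,D)=\omega$. The limiting CV equals $0$, $1/\sqrt3$ or $1$ according as $\kappa<\kappa_c$, $\kappa=\kappa_c$ or $\kappa>\kappa_c$.

For $V=-\cos$, Eq. (7) gives $\omega_c=1-D/(2\kappa)+O(\kappa^{-2})$. To first order this agrees with the effective drive $\omega/\bar\rho$ of Ref. [3], where the order parameter is $\bar\rho\approx1-D/(2\kappa)$.

*Proof of Theorem 1(a,b).* The maximum of $u$ equals $1$ at time zero, and it decreases strictly by the strong maximum principle. From $M'>0$ we get $\partial_yu(y,1/\kappa)<\kappa$, hence $\omega_c\le\pi\kappa$. A stationary law with mean $a$ must be $\pi_a$, and $\pi_a$ has mean $a$ exactly when $F(a)=0$. ∎

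### B. Reduction to a single rotator with memory

A *path* is a piecewise continuous function of time with at most linear growth at $-\infty$. Let $P^m_{s,t}$ be the transition operator of one peripheral node when the hub follows the path $m$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *There are $C,\lambda,\Lambda>0$, independent of the paths, such that*

$$
\|\mu P^m_{s,t}-\nu P^m_{s,t}\|\le Ce^{-\lambda(t-s)}\|\mu-\nu\|. \tag{11}
$$

*Hence $\nu^m_t=\lim_{s\to-\infty}\delta_0P^m_{s,t}$ exists. Let $\mathcal M[m](t)$ be its mean. For any two paths there is a measurable kernel with $\kappa e^{-\Lambda s}\le K(t,s)\le Ce^{-\lambda s}$ such that*

$$
\mathcal M[m](t)-\mathcal M[\tilde m](t)=\int_0^\infty K(t,s)\,(m-\tilde m)(t-s)\,ds. \tag{12}
$$

*Moreover,*

$$
\|\nu^m_t-\nu^{\tilde m}_t\|\le C\int_0^\infty e^{-\lambda s}|m-\tilde m|(t-s)\,ds. \tag{13}
$$

The map $\mathcal M$ commutes with time shifts and with adding $2\pi$. It sends the constant path $a$ to $M(a)$. We call $e=m-\mathcal M[m]$ the *defect* of $m$. Paths with zero defect correspond to solutions of Eq. (2).

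Since $\frac d{dt}\mathcal M[m]=\omega+\nu^m_t(G)+\kappa e$, a path with bounded defect satisfies

$$
|m(t)-m(t')|\le C|t-t'|+|e(t)|+|e(t')|. \tag{14}
$$

**Lemma 2.** *Let $Q$ be measurable with $ce^{-\Lambda s}\le Q(t,s)\le Ce^{-\lambda s}$. For a path $\psi$, put $f(t)=\int_0^\infty Q(t,s)[\psi(t)-\psi(t-s)]\,ds$. Then*

$$
\sup_{0\le s\le1}|\psi(t)-\psi(t-s)|\le C'\sup_{s\ge0}e^{-2\alpha s}|f(t-s)|,
$$

*where $C'$ and $\alpha\in(0,\lambda/4)$ depend only on the bounds on $Q$.*

The hub of a finite star has a small defect. To state this, start the star at time $0$ and extend $\theta$ to negative times by a constant $a$. Unless stated otherwise, $a=\theta(0)$. For $t\ge0$ put

$$
d(t)=\|\mu_t-\nu^\theta_t\|+|\eta(t)|.
$$

Then $|e(t)|\le d(t)$, and $d(0)=\|\mu_0-\pi_a\|+|\eta(0)|$. Appendix B proves the following.

**Lemma 3.** *Let the initial state be regular.*

*(a) Let $N^{-2/5}\le\delta\le1$ and $n\ge1$. Except with probability $Cne^{-cN\delta^2}$, we have $d(t)\le Ce^{-\lambda t}d(0)+\delta$ for all $0\le t\le n$. These constants do not depend on $R$.*

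*(b) For all integers $k\ge0$, $\ \mathsf E\sup_{[k,k+1]}e^2\le Ce^{-2\lambda k}d(0)^2+C/N$.*

A path with a small defect follows the sign of $F$. Define its *deficit* below the level $a$ at time $t$ as $C\int_0^\infty e^{-\lambda s}[a-m(t-s)]^+ds$, with $C$ from Lemma 1.

**Lemma 4.** *Let $F\ge\kappa g>0$ on $[a,a']$. Let $m$ be continuous on $[t_0,t_1]$ with $|e|\le g/4$ there. Suppose that $m(t_0)\ge a$ and that the deficit below $a$ at $t_0$ is at most $F(a)/(4\kappa)$. Then $m>a$ on $[t_0,t_1]$ and $m\ge a'$ on $[t_0+L,t_1]$, where $L$ depends only on $g$ and $a'-a$. The mirror statement holds where $F<0$.*

*Proof.* While $m\ge a$, the deficit decreases, and Eq. (12) gives
$$m(t)\ge M(a)-F(a)/(4\kappa)-g/4\ge a+g/2.$$
By continuity, $m$ never returns to $a$. After a bounded time, the deficit below $a+g/2$ is at most $g/4$. We then repeat the argument at that level. ∎

The last tool, proved in Appendix C, lets us discard very rare events when computing moments.

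**Lemma 5.** *Let $\omega$ stay in a compact subset of $(0,\infty)$, and let $1\le b\le e^{CN}$. Suppose there is a regular state with all phases in $[-\sqrt N,\sqrt N]$ from which the hub reaches $2N$ before time $b$ with probability at least $3/4$. Then $r\ge1/b$ and $\langle\Delta t^4\rangle\le C'b^4$. If $R$ is large, the state at a spike is regular except with probability $e^{-N}$.*

### C. Oscillatory regime

Let $\omega>\omega_c$, so that $g=\min F/\kappa>0$.

*Proof of Theorem 1(c).* Let $m$ be the mean of the solution of Eq. (2) started from $\pi_0$, and put $m=0$ for $t<0$. Its defect vanishes for $t\ge0$, and $m\ge0$ by Lemma 4.

For $b>0$, the difference $y=m(\cdot+b)-m$ is nonnegative for $t<0$. For $t\ge0$ it satisfies $y(t)=\int K(t,s)y(t-s)\,ds$. Gronwall's inequality for $y^-$ gives $y\ge0$, so $m$ is nondecreasing.

Comparing $m$ with the constant path $m(t)$ gives, for $t\ge0$,

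$$
g\le\int_0^\infty K(t,s)[m(t)-m(t-s)]\,ds\le C[m(t)-m(t-L)]+C(1+L)e^{-\lambda L}.
$$

Thus $m(t)-m(t-L)\ge c$ for a large fixed $L$. We also have $y(t)\ge\kappa e^{-\Lambda L}\int_0^Ly(t-s)\,ds$. Dividing by $b$ and letting $b\to0$ gives $\dot m\ge c$ for $t>L$. A limit of translates of $m$ is therefore a path $m_*$ with zero defect on all of $\mathbb R$ and with slope between $c$ and $\omega+1$.

For any path $\theta$, define its phase $\psi$ by $\theta(t)=m_*(t+\psi(t))$. Fix $t$ and compare $\theta$ with the zero-defect path $m_*(\cdot+\psi(t))$. The two agree at time $t$, so Eq. (12) gives

$$
e(t)=\int_0^\infty K(t,s)\big[m_*(t-s+\psi(t))-m_*(t-s+\psi(t-s))\big]ds .
$$

The bracket is $\psi(t)-\psi(t-s)$ times a factor in $[c,\omega+1]$. Lemma 2 therefore yields

$$
\sup_{0\le s\le1}|\psi(t)-\psi(t-s)|\le C\sup_{s\ge0}e^{-2\alpha s}|e(t-s)|. \tag{15}
$$

No linearization was used, so Eq. (15) holds arbitrarily far from $m_*$.

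Take first $\theta=m_*+2\pi$. Its defect vanishes, so its phase is a constant $T$. Thus $m_*(t+T)=m_*(t)+2\pi$.

Next take the mean of any solution of Eq. (2), extended to the past by a constant. Its defect is bounded, and it is $O(e^{-\lambda t})$ by Eq. (11). By Eq. (15), its phase converges exponentially fast. Equations (11) and (13) then give the convergence of the laws. ∎

*Proof of Theorem 2(a).* Start in a regular state with $\theta(0)=0$. Apply Lemma 3(a) with $\delta=N^{-2/5}$ up to time $4NT$. On its good event, Eq. (15) gives $\theta(t)=2\pi t/T+O(N^{3/5})$. Hence Lemma 5 applies with $b=4NT$.

Now start at a spike. By the definition of the phase,
$$\Delta t_j-T=\psi(t_j)-\psi(t_{j+1}).$$
On the good event, the ISIs with $N\le j<2N$ lie in $[NT/2,3NT]$ and have lengths between $T/2$ and $2T$. By Eq. (15) and Lemma 3(b), the sum of their $(\Delta t_j-T)^2$ has expectation $O(1)$ on that event. The complementary event has probability $O(e^{-cN^{1/5}})$, and is negligible by Lemma 5 and the Cauchy–Schwarz inequality. Since the ISIs are identically distributed,

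$$
\langle(\Delta t-T)^2\rangle\le C/N .
$$

For the lower bound, start again at a spike. Raise the drive $\omega$ by $qN^{-1/2}$ during $[0,2T]$, keeping the same noise. The differences $\zeta_0$ of the hubs and $\zeta_n$ of the peripheral nodes are nonnegative. They satisfy
$$\dot\zeta_n\ge qN^{-1/2}-C\zeta_n,\qquad \dot\zeta_0\ge\kappa\sum_{n\ge1}\zeta_n-(\kappa N+C)\zeta_0.$$
Hence $\zeta_0\ge cqN^{-1/2}$ on $[T/2,2T]$.

With probability tending to one, the unperturbed hub moves by at most $C|t-t'|+N^{-1/2}$ between any two such times with $|t-t'|\le qN^{-1/2}$. This follows from Eq. (3) and the equation for $\bar\phi$. Together with the upper bound just proved, it shows that for large fixed $q$ the perturbed ISI is at most $T-cqN^{-1/2}$ with probability at least $1/2$. Here $c$ does not depend on $q$.

The Girsanov density of the perturbation has second moment $e^{q^2T/D}$. So the same event has probability at least $\frac14e^{-q^2T/D}$ for the unperturbed star. Since $|\langle\Delta t\rangle-T|\le CN^{-1/2}$, a large fixed $q$ shows that the ISI variance is at least $c/N$. ∎

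### D. Critical regime

*Proof of Theorem 2(b).* Put $\epsilon=hN^{-2/3}$ and $\delta=N^{-2/5}$, and start in a regular state. By Lemma 3(a) and Eq. (3), the following holds except with probability $O(e^{-cN^{1/5}})$. The defect is bounded, and

$$
d(t)\le2\delta,\quad|\eta(t)|\le N^{-3/4}\qquad\text{for }\log^2N\le t\le e^{N^{1/10}}.
$$

We stop the process if these bounds fail. We study a passage through a point of $a_*+2\pi\mathbb Z$ that begins after time $2\log^2N$. Shift that point to $a_*$ and write $x=\theta-a_*$.

**Step 1: the peripheral nodes follow the hub.** Put

$$
v(t)=\sup_{0\le s\le1}|\theta(t)-\theta(t-s)|,\qquad \Omega(t)=\sup_{s\ge0}e^{-\alpha s}v(t-s).
$$

Then $|\theta(t)-\theta(t-s)|\le Ce^{\alpha s}\Omega(t)$. Comparison with the constant path $\theta(t)$ gives

$$
\int_0^\infty K(t,s)[\theta(t)-\theta(t-s)]\,ds=F(\theta(t))/\kappa+e(t).
$$

Since $|F(\theta)|\le C(x^2+\delta)$, Lemma 2 yields

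$$
v(t)\le C\big[x(t)^2+\Omega(t)^2+\delta\big]. \tag{16}
$$

When $\theta$ is at its running maximum, the integrand above is nonnegative. At such times,

$$
\int_0^\infty e^{-\Lambda s}[\theta(t)-\theta(t-s)]\,ds\le C[x(t)^2+\delta]. \tag{17}
$$

Fix a small $\rho$, and then $\rho'\ll\rho$. Let $s_0<s_1<s_2$ be the first times at which $x=-\rho'$, $-\rho'/2$ and $\rho$. By Eqs. (14) and (17), a small enough $\rho'$ ensures $\Omega(s_0)\le\rho^3$. Lemma 4 then keeps $x>-\rho$ after $s_0$.

On $[s_0,s_2]$, Eq. (16) and continuity give $\Omega\le C\rho^2$. For $s_0\le s\le t\le s_2$, it follows that

$$
x(s)^2+\Omega(s)^2\le x(t)^2+C\rho\,e^{\alpha(t-s)}\Omega(t).
$$

Insert this into Eq. (16) and absorb the term containing $\rho$. We obtain

$$
\Omega(t)\le2e^{-\alpha(t-s_0)}\Omega(s_0)+C[x(t)^2+\delta],
$$

with $C$ independent of $\rho$.

By Eq. (17), the running maximum $\hat x$ gains at most $C(\hat x^2+\delta)$ per unit time. So for $\sqrt\delta\le y\le\rho'/2$, it needs time at least $c/y-1$ to go from $-2y$ to $-y$. Taking $y=\max(-\hat x(t),\sqrt\delta)$ shows that $e^{-\alpha(t-s_0)}\le C[x(t)^2+\delta]$ for $t\ge s_1$. With Eq. (13), we conclude that

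$$
\Omega(t)+\|\mu_t-\pi_{\theta(t)}\|\le C[x(t)^2+\delta]\qquad\text{on }[s_1,s_2]. \tag{18}
$$

**Step 2: the rest of the cycle takes a bounded time.** By Eq. (18),
$$[\rho/2-x(s_2-s)]^+\le[C\rho^2e^{\alpha s}-\rho/2]^+\le C\rho^3e^{2\alpha s}.$$
So the deficit below $a_*+\rho/2$ at time $s_2$ is $O(\rho^3)$, whereas $F\ge c\rho^2$ at that level. By Lemma 4, the hub reaches $a_*+2\pi-\rho'/2$ within a bounded time, and it spikes on the way. An ISI therefore equals the corresponding $s_2-s_1$, up to $O(1)$.

**Step 3: the slow passage.** Let $\mathcal L$ be the generator of a node with drive $\omega_c$ and hub at $a_*$. Then $\mathcal L\chi=-\kappa(y-a_*)$. Integration by parts in the definition of $\chi$ gives

$$
\chi'(y)=1+\frac1{D\pi_*(y)}\int_y^\infty(\omega_c+G)\,d\pi_*=1+O\Big(\frac1{1+|y|}\Big).
$$

For $y\to-\infty$ we used $\pi_*(\omega_c+G)=0$. The equation for $\chi$ now shows that $\chi''$ is bounded as well.

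The generator of an actual peripheral node is $\mathcal L+(\kappa x+\epsilon)\partial_y$. The invariance of $\pi_\theta$ under it gives $(\kappa x+\epsilon)\pi_\theta(\chi')=F(\theta)+\kappa x$. By Itô's formula and Eq. (18), the process $Y=\mu_t(\chi)$ has drift

$$
F(\theta)+\kappa\eta+(\kappa x+\epsilon)(\mu_t-\pi_\theta)(\chi')=\epsilon+\beta x^2+O(|x|^3+|x|\delta+N^{-3/4}).
$$

Its quadratic variation has rate $\frac{2D}N\mu_t(\chi'^2)=\frac{2D}N[\gamma+O(|x|+\delta)]$.

The law $\pi_\theta$ is $\pi_*$ tilted by $e^{(\kappa x+\epsilon)y/D}$. Since $\kappa\operatorname{Cov}_{\pi_*}(y,\chi)=-\pi_*(\chi\mathcal L\chi)=D\gamma$, we also have $Y=\gamma x+O(x^2+\delta)$.

Put $X(s)=N^{1/3}Y(s_1+N^{1/3}s)/\gamma$. On bounded sets of $X$, its drift and variance rate converge uniformly to those of Eq. (10). Up to $s_2$, its drift is at least $cX^2-C$ and its variance rate lies in $[c,C]$.

Choose a bounded function $\Phi$ with $\Phi'>0$ such that:

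- $\Phi''/\Phi'\ge-1$ everywhere;
- $\Phi''/\Phi'$ is a large constant on a large interval around $0$;
- $\Phi'$ is a multiple of $X^{-2}$ near each of $\pm\infty$.

Then $\Phi(X)$ has drift at least $c$. So the expected remaining time of the rescaled passage is bounded, given any past. This gives uniform exponential moments. It also shows that the expected time spent before first reaching $-J$, or after first reaching $J$, is $O(1/J)$.

The passage time from $-J$ to $J$ converges in law, by convergence of the martingale problem. Letting $J\to\infty$ proves that $N^{-1/3}(s_2-s_1)$ converges, with its moments, to the passage time of Eq. (10).

**Step 4: the spike train.** Start from a typical sample of $\pi_*$, with $\eta=0$. Then $d(0)=O(N^{-1/2})$ and $\Omega(0)=0$, so Steps 1–3 apply from time zero. Making $N$ passages takes expected time $O(N^{4/3})$. Thus Lemma 5 holds with $b=N^2$.

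Now start at a spike and consider $\Delta t_N$. By Eq. (14), the passage preceding this ISI begins after time $cN$. By Lemma 5, the ISI ends before time $e^{N^{1/10}}$, except with a probability smaller than any power of $N$. The same lemma makes all exceptional events negligible for the first two moments. This proves the convergence.

Finally, the passage time of $dX=X^2ds+\sqrt{2D'}\,dw$ has mean $\Gamma(1/3)^2(3D')^{-1/3}$ and CV $1/\sqrt3$ [11]. For $h=0$, the process $\beta X/\gamma$ has this form with $D'=D\beta^2/\gamma^3$. ∎

### E. Excitable regime

Let $0<\omega<\omega_c$. The *equilibria* are the laws $\pi_a$ with $F(a)=0$. Fix $A$ much larger than $B+1$, and choose $R$ accordingly.

There are $\delta_0,x_0>0$ such that, from a regular state,

$$
|\theta(t)-\theta(0)|\le x_0\quad\text{as long as the bound of Lemma 3(a) holds with }\delta=\delta_0. \tag{19}
$$

Indeed, Eq. (14) controls the hub until the initial error has decayed. After that, Lemma 4 supplies barriers on both sides.

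We need three more lemmas, proved in Appendix D. The first describes the motion between equilibria.

**Lemma 6.** *(a) There is $\delta_1>0$ with the following property. Let a path equal $a_u$ for $t<0$, and be continuous with $|e|\le\delta_1$ on $[0,t_1]$. Then on that interval it stays in $(0,3\pi)$, and it does not return to $a_u$ after reaching $2\pi$.*

*(b) For each $\delta>0$ there are $L,c>0$ such that the following holds from any regular state, except with probability $e^{-cN}$. At some integer time in $[1,L]$, the state is regular and $\mu$ is within $\delta$ of an equilibrium.*

The second compares stars started from nearby states.

**Lemma 7.** *For each $\varepsilon\in(0,1)$ there are $\delta>0$ and an integer $L_0$ with the following property. Let $z,z'$ be regular with $\|\mu-\mu'\|\le\delta$. After relabeling the nodes, a process $\tilde z$ started from $z$ can be coupled to the star started from $z'$ so that:*

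*(a) their hubs and empirical measures are within $\varepsilon$ on $[0,L_0]$, and within $O(1/N)$ on any later bounded interval;*

*(b) $\tilde z(t)\ge z'(t)$ for all $t\ge L_0$, or, if we prefer, $\tilde z(t)\le z'(t)$ for all $t\ge L_0$;*

*(c) $\mathsf E\,g(\tilde z)\le e^{\varepsilon N}(\mathsf E_zg)^{1-\varepsilon}$ for every path functional $0\le g\le1$.*

Let $\mathcal R_k$ be the set of regular states with $\|\mu-\pi_{a_s+2\pi k}\|\le\delta$. A *visit* is an integer time at which the state lies in some $\mathcal R_k$. Let $\tau$ be the first time at which $\theta\ge2\pi$. Let $\sigma$ be the exit time of $\theta$ from
$$I=(a_u-2\pi+\rho,\;a_u-\rho).$$
We call a state *near the saddle* if $\|\mu-\pi_{a_u}\|\le\delta_1/(4C)$, with $C$ from Lemma 3(a).

**Lemma 8.** *There is $c_1>0$ with the following property. Given $\varepsilon>0$, take $\rho$ small, then $\delta$ small, then $L$ large. Uniformly over initial states in $\mathcal R_0$:*

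*(a) $\mathsf P(\sigma\le L)\le e^{-N(B-\varepsilon)}$, and $\mathsf P(\sigma\le L,\ z(\sigma)\text{ not near the saddle})\le e^{-N(B+c_1)}$;*

*(b) $\mathsf P(\tau\le L)\ge e^{-N(B+\varepsilon)}$.*

*Uniformly over regular initial states:*

*(c) $\mathsf P(\sigma>L,\text{ no visit to }\mathcal R_0\text{ in }[1,L])\le2e^{-AN}$;*

*(d) $\mathsf P(\text{some visit in }[1,L])\ge e^{-\varepsilon N}$.*

*Proof of Theorem 2(c).* Take $\varepsilon$ much smaller than $B$, $c_1$, and the rates $c\delta_0^2$ and $c\delta_1^2$ from Lemma 3(a). Put $H=e^{N(B+4\varepsilon)}$ and $b'=e^{2\varepsilon N}$.

**Step 1: one passage.** Start in $\mathcal R_0$. By Lemma 8(d), all gaps between visits up to time $2H$ are at most $b'$, except with probability $2e^{-AN}$.

We claim that the first exit from $I$ after each visit to $\mathcal R_0$ up to time $2H$ has two properties. It occurs near the saddle. Moreover, if the past of the hub is replaced by $a_u$ at that moment, the defect stays below $\delta_1$ for a further time $b'$. Sum over the possible times of the last visit before the exit. By Lemmas 8(a,c) and 3(a), the claim fails with probability at most

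$$
CH\big[e^{-AN}+e^{-N(B+c_1)}+e^{-N(B-\varepsilon)}\,b'e^{-cN\delta_1^2}\big]\le e^{-cN}.
$$

By Lemma 6(a), the next visit after such an exit is to $\mathcal R_0$ or $\mathcal R_1$. It is to $\mathcal R_1$ if the hub has reached $2\pi$. By Lemma 8(b), each visit to $\mathcal R_0$ offers a chance of at least $e^{-N(B+\varepsilon)}$ to spike within time $L$. Hence, except with probability $e^{-cN}$:

- $\tau\le H$;
- every interval of length $b'$ in $[0,\tau]$ contains a visit to $\mathcal R_0$;
- $\mathcal R_1$ is visited by time $\tau+b'$, before the hub reaches $4\pi$.

Lemma 8(a,c) also gives $\mathsf P(\tau\le e^{N(B-2\varepsilon)})\to0$.

**Step 2: the initial state is forgotten.** Let $f_z(t)=\mathsf P_z(\tau>t)$ and $f^-(t)=\inf_{z\in\mathcal R_0}f_z(t)$. We show that

$$
f_{z'}(t)\le f^-(t)+e^{-NB/4}\qquad\text{for all }z'\in\mathcal R_0,\ t\ge0. \tag{20}
$$

We may assume that Lemma 7 applies to any two states of $\mathcal R_0$. For $t\le L_0$, Eq. (20) follows from Lemma 8(a).

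For $t>L_0$, choose $z\in\mathcal R_0$ with $f_z(t)\le f^-(t)+e^{-NB/2}$, and put $g(y)=f_y(t-L_0)-f^-(t)$. By Lemma 8(a,c), the star started from $z$ visits $\mathcal R_0$ between $L_0$ and $\tau$, except with probability $e^{-NB/2}$. The Markov property gives
$$\mathsf E_z\,g(z(L_0))\le2e^{-NB/2},\qquad \mathsf E_z\,g^-(z(L_0))\le e^{-NB/2}.$$
Thus $\mathsf E_z\,g^+(z(L_0))\le3e^{-NB/2}$.

By cooperativity, $g^+$ is a decreasing function of the state. Lemma 7 with $\tilde z\le z'$ therefore gives

$$
f_{z'}(t)-f^-(t)\le\mathsf E\,g^+(z'(L_0))\le e^{\varepsilon N}\big(3e^{-NB/2}\big)^{1-\varepsilon}.
$$

This proves Eq. (20).

**Step 3: the exponential law.** We use the factorization argument of Ref. [17]. Let $f=f_{z_0}$, where $z_0$ is a typical sample of $\pi_{a_s}$ with $\eta=0$. Apply the Markov property at the first visit to $\mathcal R_0$ after time $t$. By Steps 1 and 2, for all $t,s\ge0$,

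$$
f(t+s+b')\le f(t)f(s)+e^{-cN},\qquad f(t+s)\ge f(t+b')f(s)-e^{-cN}.
$$

Let $b_0=\inf\{t:f(t)\le1/e\}$. Since $\varepsilon$ is arbitrary, Step 1 gives $N^{-1}\log b_0\to B$. In particular, $b'/b_0\to0$.

Every subsequential limit of $f(b_0\,\cdot)$ is then monotone and multiplicative at its continuity points. It crosses $1/e$ at $t=1$, so it equals $e^{-t}$. Iterating the first inequality also gives $f(3kb_0)\le e^{-k}+Ce^{-cN}$.

**Step 4: the spike train.** Chaining $N$ passages shows that Lemma 5 holds with $b=N^2b_0$.

Start at a spike. By Lemma 8(d) and Eq. (19), the star visits some $\mathcal R_k$ with $|k|\le k_0$ before the hub reaches $2\pi(k_0+1)$. Here $k_0$ is a constant, and the exceptional probability is $O(e^{-cN})$. Step 1 then carries the star through the successive wells.

So, outside an event of probability $O(e^{-cN})$, the interval $\Delta t_{k_0+1}$ differs by at most $b'$ from a passage time started in $\mathcal R_{k_0+1}$. Hence $\Delta t/b_0$ converges in law to a unit exponential variable, and
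$$\mathsf P(\Delta t>4kb_0)\le e^{-k}+Ce^{-cN}.$$
Use this tail bound for $k\le e^{cN/4}$, and $\langle\Delta t^4\rangle\le CN^8b_0^4$ for larger $k$. Together they show that $(\Delta t/b_0)^2$ is uniformly integrable, so the first two moments converge. ∎

## IV. Conclusion

For linearly coupled active rotators satisfying (V), the coherence of a large star is decided by the single number $\omega_c(\kappa,D)$, which can be computed by quadrature. In the Burgers equation that defines it, the noise acts as viscosity and the inverse coupling acts as time. Any finite coupling lowers the threshold. This opens a window $\omega_c<\omega<1$ in which the peripheral nodes are excitable and yet the CV of the hub tends to zero. The perfectly synchronized approximation misses this window.

A one-rotator description does hold at finite coupling, provided the rotator is given a memory. In the critical window, the effect of the memory reduces to the friction coefficient $\gamma$ in Eq. (10).

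The proofs depend on the positivity of the memory kernel. Sine-coupled nodes can slip against the hub, and Hodgkin–Huxley nodes are not cooperative, so both cases need further ideas.

## Appendix A: The memory kernel

*Proof of Lemma 1.* We use reflection coupling with a concave distance, following Eberle [18]. Drive two nodes by opposite noises until they meet. Since $|G|\le1$, their distance $y$ has drift at most $2-\kappa y$, whatever the hub does. Its variance rate is $8D$.

Let $f(0)=0$ and $f'(y)=\exp[-\min(y,4/\kappa)/D]$. Then $cy\le f(y)\le y$, and $4Df''+(2-\kappa y)f'\le-\lambda f$ for some $\lambda>0$. This proves Eq. (11). The limit $\nu^m_t$ exists because $\|\delta_0P^m_{s-1,s}-\delta_0\|\le C(1+|s|)$ as $s\to-\infty$.

Now let $X^p$ be driven by the path $m_p=\tilde m+p(m-\tilde m)$, starting at a finite time. Then

$$
\partial_pX^p_t=\kappa\int J(s,t)(m-\tilde m)(s)\,ds,\qquad J(s,t)=\exp\int_s^t[G'(X^p_{t'})-\kappa]\,dt'.
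$$

We have $J\ge e^{-\Lambda(t-s)}$ with $\Lambda=\kappa+\max|G'|$. On the other hand, Eq. (11) gives
$$\mathsf E[J(s,t)\mid X^p_s=y]=\partial_y\mathsf E[X^p_t\mid X^p_s=y]\le Ce^{-\lambda(t-s)}.$$
Integrate over $p$ and send the starting time to $-\infty$. This gives Eq. (12) with

$$
K(t,s)=\kappa\int_0^1dp\int\nu^{m_p}_{t-s}(dy)\,\mathsf E[J(t-s,t)\mid X^p_{t-s}=y].
$$

Taking absolute values before the expectation gives Eq. (13). ∎

*Proof of Lemma 2.* We adapt the coupling proof of the renewal theorem [19]. Normalize $Q(t,\cdot)$ to a probability density, which changes $f$ by a bounded factor. Consider the Markov chain that jumps from $t$ to $t-s$ with density $Q(t,s)$. Along this chain, $\psi$ plus the sum of the previous values of $f$ is a martingale.

The upper bound on $Q$ has two consequences, both uniform in the starting point. The number of steps spent in any unit interval has a geometric tail. The overshoot over any level has an exponential tail.

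Couple two chains started at $t$ and $t'\in[t-1,t]$, in rounds. In each round, the higher chain runs until it is at or below the other. Then both make one maximally coupled jump. With probability at least $1/2$, the overshoot is below a fixed constant. In that case both jump densities exceed $c$ on a common unit interval. So in each round the chains meet with probability at least $c/2$.

The distance traveled in a round has an exponential tail, given the past. Hence the meeting point $t_*$ satisfies $\mathsf P(t-t_*>k)\le Ce^{-6\alpha k}$ for some small $\alpha>0$.

The linear growth of $\psi$ justifies optional stopping at the meeting. Applying the Cauchy–Schwarz inequality on each unit interval gives

$$
|\psi(t)-\psi(t')|\le C\sum_{k\ge0}e^{-3\alpha k}\sup_{[t-k-1,\,t-k]}|f| .
$$

This implies the claim. ∎

## Appendix B: Finite-size error

*Proof of Lemma 3.* Equation (11) holds for every path, so it holds for the realized path $\theta$. For $k\le t\le k+1$, telescoping gives

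$$
\|\mu_kP^\theta_{k,t}-\nu^\theta_t\|\le Ce^{-\lambda t}\|\mu_0-\pi_a\|+C\sum_{j<k}e^{-\lambda(t-j)}\|\mu_{j+1}-\mu_jP^\theta_{j,j+1}\|.
$$

It remains to estimate the error made in one unit interval, say $[0,1]$, given the initial state. We use the standard coupling of Ref. [20].

Let $m$ be the mean of the solution of Eq. (2) started from $\mu_0$. Let $X_n$ be nodes started at $\phi_n(0)$ and driven by $m$ and $w_n$. They are independent. Put
$$\Theta(t)=\Big\|N^{-1}\sum_n\delta_{X_n(t)}-\mu_0P^m_{0,t}\Big\|.$$
Gronwall's inequality gives

$$
\sup_{t\le1}\Big[\frac1N\sum_n|\phi_n-X_n|+|\theta-m|\Big]\le C\xi,\qquad \xi=\sup_{t\le1}|\eta|+\int_0^1\Theta\,dt+\sup_{t\le1}\Big|\frac1N\sum_nw_n\Big| .
$$

Consequently $\|\mu_t-\mu_0P^\theta_{0,t}\|\le\Theta(t)+C\xi$. Also, $\theta(t)$ differs from the mean of $\mu_0P^\theta_{0,t}$ by at most $C\xi$.

Let $p_n(y)=\mathsf P(X_n(t)\le y)$. Then

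$$
\mathsf E\,\Theta(t)\le\frac1N\int\Big[\sum_np_n(1-p_n)\Big]^{1/2}dy\le\frac{C(1+S)}{\sqrt N}.
$$

The second inequality is the Cauchy–Schwarz inequality with weight $1+(y-\bar\phi)^2$. It uses that $X_n(t)$ has Gaussian tails around a point at distance at most $|\phi_n-\bar\phi|$ from $\bar\phi$, where $\phi_n$ and $\bar\phi$ are the initial values.

As a function of the noise, $\Theta(t)$ is $CN^{-1/2}$-Lipschitz in the Cameron–Martin norm. So it exceeds its mean by $x$ with probability at most $e^{-cNx^2}$. Together with Eq. (3), this gives (b). The contribution of $\eta(0)$ is absorbed in the term containing $d(0)$.

For (a) we also need $\sup_t\Theta$. On an interval of length $1/N$, the average oscillation of the $X_n$ has mean at most $C(1+S)N^{-1/2}$ and the same Lipschitz bound. Take a union bound over a grid of mesh $1/N$. When $S$ is bounded and $\delta\ge N^{-2/5}$, this gives $\mathsf P(\sup_t\Theta>c\delta)\le e^{-c'N\delta^2}$.

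By Eq. (3), $S$ is bounded at each integer time except with probability $e^{-cN}$. Summing over the unit intervals proves (a). ∎

## Appendix C: Moments of the interspike intervals

Replacing $\theta$ by $\bar\phi$ in the second line of Eq. (1) gives the *all-to-all system*. It is cooperative. It is also reversible with respect to the infinite measure

$$
\Pi(d\phi)=\int e^{-NU(a)/D}\pi_a^{\otimes N}(d\phi)\,da\;\propto\;\exp\Big\{-\frac1D\sum_n\Big[V(\phi_n)-\omega\phi_n+\frac\kappa2(\phi_n-\bar\phi)^2\Big]\Big\}d\phi . \tag{21}
$$

In particular, a bound on the density with respect to $\Pi$ is preserved in time.

*Proof of Lemma 5.* Let $z_0$ be the given state. Run the star from $z_0$ until its smallest phase reaches $N$, or until time $b$, whichever comes first. Let $Y$ be the smallest phase at that moment. By Eq. (3), the range of the phases stays below $N$ with probability tending to one. Hence $\mathsf P(Y=N)\ge2/3$.

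We claim that $Y^-$ is $O(\sqrt N)$ in every $L^p$. Except with probability $e^{-cN^2}$, we have $\kappa|\eta|\le\omega/2$ up to time $b$. On that event, the peripheral nodes dominate the all-to-all system with drive $\omega/2$, started uniformly on $[-\sqrt N-1,-\sqrt N]^N$. For that system, Eq. (21) gives
$$\mathsf P\big(\bar\phi(b)\le-\sqrt N-x\big)\le e^{CN-cNx}.$$
The exceptional event is negligible, because $\bar\phi(b)$ is $O(b+\sqrt N)$ in every $L^p$. Equation (3) bounds the range, and the claim follows.

Any state with smallest phase $y$ dominates a translate $z_0+2\pi k$ with $2\pi k\ge y-\sqrt N-2\pi$. Restart the comparison in this way after each run. In successive periods of length at most $b$, the smallest phase then gains at least $Y_i-\sqrt N-2\pi$, where the $Y_i$ are independent copies of $Y$.

These gains have mean at least $N/2$ and are $O(N)$ in every $L^p$. The law of large numbers gives $r\ge1/b$. From a state of range $\Xi$, the probability that the hub has not advanced by $2\pi$ within time $kb$ is at most $C_pk^{-p/2}$, provided $k\ge C(1+\Xi/N)$.

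Finally consider a unit time interval in the stationary regime. By Eq. (3), the number of spikes in it has bounded moments, and the range has a Gaussian tail beyond $C\sqrt{\log N}$. Irregular states occur with probability at most $e^{-AN}$, where $A$ is as large as we wish if $R$ is large. Equation (5) and $r\ge e^{-CN}$ now give $\langle\Xi^4\rangle\le CN^2$ and the claim about regularity. The bound on $\langle\Delta t^4\rangle$ follows. ∎

## Appendix D: Estimates below the threshold

The laws $\pi_a$ are bounded perturbations of Gaussians. They therefore satisfy a logarithmic Sobolev inequality, Talagrand's transport inequality and dimension-free Gaussian concentration, uniformly in $a$ [21].

*Proof of Lemma 6.* We first consider a bounded path $m$ with zero defect on all of $\mathbb R$. Let $\mathcal H(t)$ be the relative entropy of $\nu^m_t$ with respect to $\pi_{m(t)}$. It is bounded, by Girsanov's theorem on unit intervals.

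The free energy of Eq. (2) is $\mathcal F=D\mathcal H+U(m)$. It decreases at a rate equal to $D^2$ times the relative Fisher information [22]. Thus $\dot{\mathcal F}\le-c\mathcal H$. So $\mathcal H\to0$ along some sequence $t\to+\infty$ and along some sequence $t\to-\infty$. Along subsequences, $\nu^m_t$ converges to an equilibrium $\pi_a$, and $\mathcal F\to U(a)$.

(a) Fix $\rho_0<\frac12\min(a_s,\,a_u-a_s,\,\pi-a_u)$. Continue the given path beyond $t_1$ with constant defect. For small $\delta_1$, Lemma 4 confines it to $[a_s-\rho_0,\,a_s+2\pi+\rho_0]\subset(0,3\pi)$.

Suppose that paths $m_i$, with defects tending to zero, reach $2\pi$ and then return to $a_u$. Shift time so that $|m_i-a_u|$ first equals $\rho_0$ at time $0$. By Eq. (14), a subsequence converges locally uniformly to a bounded zero-defect path $m$. It satisfies $|m-a_u|\le\rho_0$ for $t\le0$, with equality at $t=0$. Hence $\mathcal F(-\infty)=U(a_u)$.

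If $m(t)=a_u$ at some time, then $\mathcal F(t)\ge U(a_u)$. In that case $\mathcal F$ is constant and $\mathcal H=0$ up to time $t$. This forces $m\equiv a_u$, which is false. So $m$ stays on one side of $a_u$.

For the same reason, the equilibrium obtained as $t\to+\infty$ is not $\pi_{a_u}$. It is $\pi_{a_s}$ if $m<a_u$, and $\pi_{a_s+2\pi}$ if $m>a_u$. Choose $t'>0$ at which $\nu^m_{t'}$ is very close to it.

For large $i$, the path $m_i$ is on the same side of $a_u$ as $m$ throughout $[0,t']$. Replace its past before $t'$ by the equilibrium value. By Eq. (11), this changes its later defect only slightly. Lemma 4 then keeps it within $\rho_0$ of that value forever. So $m_i$ either never reaches $2\pi$ or never returns to $a_u$, a contradiction.

(b) By Lemma 3(a) and Eq. (19), it suffices to consider paths with $|m-m(0)|\le x_0$ and $|e(t)|\le Ce^{-\lambda t}+\delta'$ on $[0,L]$. We claim that, for large $L$ and small $\delta'$, the law $\nu^m_k$ is within $\delta/2$ of an equilibrium at some integer $k\in[L/2,L]$.

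Otherwise, center the counterexamples at $\lceil L/2\rceil$ and let $L\to\infty$ and $\delta'\to0$. The limit is a bounded zero-defect path whose law stays away from the equilibria at all positive integer times. This contradicts the opening argument, because a law close to an equilibrium is still close to it at the next integer time. ∎

*Proof of Lemma 7.* We use coupling by change of measure [23]. Label the peripheral nodes of both states in increasing order. Let $\zeta_n$ be their differences, and let $\zeta_0$ be the difference of the hubs. Put $q_1=N^{-1}\sum_{n\ge1}|\zeta_n|$ and $q_2^2=N^{-1}\sum_{n\ge1}\zeta_n^2$.

First use the same noise for both stars. Gronwall's inequality gives $q_1+|\zeta_0|\le Ce^{Ct}\delta$. Subtracting the two versions of Eq. (3) gives

$$
q_2^2\le q_1(q_1+C)+2Re^{-\kappa t}q_2 .
$$

Given $\varepsilon'>0$, choose $L_0$ large and then $\delta$ small. We obtain $q_1+|\zeta_0|\le\varepsilon'$ up to time $L_0-2$, and $q_2\le\varepsilon'$ at that time.

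Next add a drift to the peripheral nodes of $\tilde z$. Choose it so that each $\zeta_n$ moves linearly to $1/N$ in one time unit and stays there for a second unit. During this time $\dot\zeta_0=\kappa\sum_{n\ge1}\zeta_n-[\kappa N+O(1)]\zeta_0$. So $\zeta_0$ remains $O(\varepsilon')$ and ends at $(1+o(1))/N$.

Switch the drift off at $L_0$. Cooperativity and Gronwall's inequality give (a) and (b). The target $-1/N$ gives the reverse order.

The added drift is adapted, and its squared $L^2$ norm is surely at most $CN\varepsilon'^2$. By Girsanov's theorem and Hölder's inequality, (c) holds with the factor $e^{CN\varepsilon'^2/\varepsilon}$. It remains to take $\varepsilon'$ small. ∎

*Proof of Lemma 8.* Identify a configuration $\phi$ with the state that has $\eta=0$. On bounded time intervals, the star and the all-to-all system with the same noise differ by $O(N^{-1/4})$, except with probability $e^{-AN}$.

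In the mixture (21), the variable $a$ given $\phi$ is Gaussian with mean $\bar\phi$ and variance $D/(\kappa N)$. For fixed $\rho'>0$ and any set $E$, it follows that

$$
\Pi\big(E\cap\{|\bar\phi-a_0|\le\rho'\}\big)\le2\int_{|a-a_0|\le2\rho'}e^{-NU(a)/D}\pi_a^{\otimes N}(E)\,da. \tag{22}
$$

Together with Eq. (21), this gives $\Pi(\mathcal R_0)=e^{-NU(a_s)/D+o(N)}$.

(a) Start the all-to-all system from $\Pi(\cdot\mid\mathcal R_0)$. At each time it lies in a set $E$ with probability at most $\Pi(E)/\Pi(\mathcal R_0)$. Use this on a time grid of mesh $1/N$. Between grid points the empirical measure moves by $o(1)$, except with probability $O(e^{-AN})$.

By Eq. (22), the exponents for reaching the ends of $I$ are as follows, up to errors that vanish with $\rho$.

- For the right end, the exponent is $B$.
- For the left end it is $B+2\pi\omega/D$, since $U(a-2\pi)=U(a)+2\pi\omega$.
- For the right end in a state that is not near the saddle, it is at least $B+c\delta_1^2$, by concentration under $\pi_a^{\otimes N}$.

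Slightly enlarging these events changes the exponents only slightly. Apply Lemma 7(a,c) with a parameter much smaller than $\varepsilon$, steering the $\Pi$-distributed star to follow the given one. This transfers the bounds to every initial state in $\mathcal R_0$.

(b) Fix $\rho'$ so small that Lemma 7, with a parameter much smaller than $\varepsilon$, applies to any two states near $\pi_{a_u\pm\rho'}$. Let $\mathcal U_\pm$ be the set of regular configurations within $N^{-1/4}$ of $\pi_{a_u\pm\rho'}$.

By Lemmas 3 and 4, two things hold with probability tending to one. From $\mathcal U_+$, the hub reaches $2\pi$ in a bounded time. From $\mathcal U_-$, the state at a suitable fixed integer time $L'$ is regular and within $\delta/2$ of $\pi_{a_s}$.

For the all-to-all system, reversibility gives

$$
\int_{\mathcal R_0}\mathsf P_\phi(\phi(L')\in\mathcal U_-)\,d\Pi=\int_{\mathcal U_-}\mathsf P_\phi(\phi(L')\in\mathcal R_0)\,d\Pi\ge e^{-NU(a_u)/D-o(N)}.
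$$

So some state of $\mathcal R_0$ leads to $\mathcal U_-$ with probability at least $e^{-NB-o(N)}$. Now use Lemma 7 twice. First steer the given star to follow the star started from that state. Then steer it above a star started in $\mathcal U_+$. This proves (b).

(c) If $\delta<\rho/2$, a regular state within $\delta$ of an equilibrium and with $\theta\in I$ belongs to $\mathcal R_0$. Apply Lemma 6(b) on sufficiently many consecutive time blocks.

(d) By Lemma 6(b), the star comes within $\delta$ of an equilibrium in a bounded time. If the equilibrium is a translate of $\pi_{a_s}$, this is a visit. Otherwise, use Lemma 7 to steer the star to follow one started in the corresponding translate of $\mathcal U_-$. ∎
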